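\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[algo2e,algoruled,noline]{algorithm2e}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}[1]{\mathcal{#1}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\ts}{\boldsymbol{\theta}^{\star}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ap}{a_{\mathrm{proj}}}
\newcommand{\ai}{a_{\mathrm{inf}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{The Exact Limit of Learning Model-Based Sparsity\\ from Projections}
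\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy estimators of structured-sparse parameters use the sparsity model only through projections onto it. We determine, including the constant, how accurate such estimators can be. The covariates are standard Gaussian, the response depends on a linear predictor through an arbitrary channel, and the model is generated by $e^{n/\delta}$ supports of size $o(n)$, where $n$ is the sample size. The best attainable squared sine of the angle to the true parameter is the largest $a$ with $\delta J(a)\leq2$, where $J$ is an explicit scalar function of the channel. One greedy algorithm attains this error for every model and every channel, without being told the channel and without restricted strong convexity. Conversely, for channels of finite mutual information and all but countably many $\delta$, no algorithm that makes subexponentially many projections can do better, even with unlimited computation. This lower bound is unconditional. Exhaustive search over the model obeys the same formula with a mutual information in place of $J/2$, and the two limits differ in Generalized Linear Models. For even channels, such as noisy phase retrieval, we show that polynomially many projections require a nearly quadratic sample size.
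\end{abstract}

\section{Introduction}

In many high-dimensional estimation problems the non-zero coordinates of the parameter are known to form one of a prescribed family of patterns. If there are $e^{L}$ patterns of size $k$, then on the order of $k+L$ observations can suffice, which may be far fewer than plain sparsity demands \cite{baraniuk}. The usual way to exploit such a model computationally is to project onto it \cite{baraniuk,clash,hegde}. An algorithm that needs nothing else applies at once to every model for which a projection is available.

Bahmani, Boufounos, and Raj \cite{bbr} carried this approach from linear to nonlinear statistical models. They proved that projected gradient descent converges, up to an approximation error, if the Hessian of the cost has condition number below $3$ on the relevant sparse subspaces. In their application to Generalized Linear Models (GLMs), the bound on the condition number deteriorates with the norm of the parameter, and the bound on the error does not decrease with the sample size. They asked whether this error can be improved, and whether it is only a consequence of assuming restricted strong convexity. Behind that question lies a more basic one: which nonlinear models can be learned from projections, and how accurately?

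Later work has answered this in terms of rates. The restriction on the condition number can be relaxed by enlarging the support \cite{jain}. For Gaussian covariates, projection-based and constrained estimators have squared error of order $(k+L)/n$ under broad classes of nonlinearities, with constants that depend on the nonlinearity \cite{pv,pvy,oymak}. Uniform guarantees are studied in \cite{abdalla}, and rates for sparse logistic regression that are optimal up to logarithmic factors are obtained in \cite{matsumoto}. These results do not locate the best error when $n$ is proportional to $L$, which is the regime that model-based methods are designed to reach.

Exact answers are known for particular estimators or particular priors. Examples are the noise sensitivity of the Lasso \cite{dmm}, the Bayes error and the performance of message passing under product priors \cite{barbier,takeuchi}, and the information-theoretic limits of support recovery under plain sparsity \cite{scarlett}. Closest to our formula are the thresholds of iterative decoders for sparse superposition codes, found by Joseph and Barron \cite{joseph} for the Gaussian channel and by Barbier, Dia, and Macris \cite{bdm} for general channels. Such algorithmic thresholds are widely believed to be computational barriers. The evidence comes from restricted classes of methods: first-order methods with boundedly many iterations \cite{celentano}, low-degree polynomials \cite{bandeira}, and statistical queries \cite{damian}. Other hardness results for sparse estimation rest on complexity conjectures \cite{brennan,lin}.

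In this paper we find the exact limit of all algorithms that access the model through projections. It is given by a scalar function $J$ of the channel, defined in Section \ref{sec:Main}. Up to normalization, $J$ is the function that appears in the state evolution of message passing \cite{barbier}, and the sample size $2L/J(1)$ corresponds to the decoding threshold of \cite{bdm}. We prove two things about it. First, the error that it predicts is attained for every combinatorial model and every parameter, with no prior and no knowledge of the channel. Second, doing better requires exponentially many projections. The lower bound places no restriction on how the data are processed and uses no conjecture. To our knowledge, neither statement was known, even for linear regression.

The algorithm is described in Section \ref{sec:Problem}, and the results are stated in Section \ref{sec:Main}. Section \ref{sec:Example} evaluates them for GLMs and returns to the question of \cite{bbr}. We conclude in Section \ref{sec:Discussion}. The theorems are proved in the Appendix.

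\paragraph*{Notation}
We write $[k]=\{1,\ldots,k\}$. Vectors are boldface and sets are calligraphic. The vector $\vc{v}|_{\st{S}}$ agrees with $\vc{v}$ on $\st{S}$ and vanishes elsewhere, and $\norm{\cdot}$ is the Euclidean norm. Logarithms are natural, and $\mathsf{I}$ denotes mutual information. Limits are taken as $n\to\infty$, and $o_{P}(1)$ denotes a term that tends to zero in probability. An event holds with high probability if its probability tends to one. Superscripts in parentheses count iterations.

\section{\label{sec:Problem}Problem Statement and Algorithm}

We use the sparsity models of \cite{bbr}.

\begin{defn}
Let $\st{C}_{k}$ be a family of subsets of $[p]$, each with at most $k$ elements. The model $\st{M}(\st{C}_{k})$ consists of all subsets of members of $\st{C}_{k}$. A projection of $\vc{v}$ onto the model is $\mathrm{P}[\vc{v}]=\vc{v}|_{\st{S}}$, where $\st{S}\in\st{C}_{k}$ maximizes $\norm{\vc{v}|_{\st{S}}}$.
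\end{defn}

A \emph{channel} is a Markov kernel $W$ from $\R$ to $\R$. We observe $n$ independent copies of a pair $(\vc{x},y)$ with
\[
\vc{x}\sim\mathcal{N}(\vc{0},\mathbf{I}_{p}),\qquad y\mid\vc{x}\sim W(\cdot\mid\ip{\vc{x}}{\ts}),
\]
where $\norm{\ts}=1$ and $\supp(\ts)\in\st{M}(\st{C}_{k})$. The signal strength, the link function, and the noise are all part of $W$. Since $W$ may be unknown, only the line through $\ts$ can be identified. We therefore measure the error by the squared sine
\[
\err(\tht)=1-\ip{\tht}{\ts}^{2}/\norm{\tht}^{2},\qquad\err(\vc{0})=1.
\]
The channel is fixed, while $p$, $k$, $\st{C}_{k}$, and $\ts$ vary with $n$. Except in Theorem \ref{thm:Even}, we fix a sampling ratio $\delta\in(0,\infty)$ and assume that
\begin{equation}
\log|\st{C}_{k}|\leq L:=n/\delta\qquad\text{and}\qquad k=o(n).\label{eq:Regime}
\end{equation}
Plain sparsity with $k=o(p)$ and $L=\log\binom{p}{k}$ is one example.

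\begin{defn}
A \emph{projection algorithm with $Q$ queries} receives the data and $k$. It may submit up to $Q$ adaptively chosen vectors $\vc{v}$, and for each it receives the lexicographically first $\st{S}\in\st{C}_{k}$ that maximizes $\norm{\vc{v}|_{\st{S}}}$. It has no other access to $\st{C}_{k}$. It may be randomized, and its computation is unrestricted.
\end{defn}

This class contains projected gradient descent for every cost function, step-size rule, and initialization by projections. The norm-bounded projection of \cite{bbr} is covered too, because it is a rescaling of $\mathrm{P}[\vc{v}]$ \cite[Lemma 2]{bbr}.

Our algorithm uses a fixed dictionary of scores. Let $\phi_{1},\phi_{2},\ldots$ enumerate the continuous, compactly supported functions from $\R^{2}$ to $[-1,1]$ that are bilinear on the cells of some dyadic grid and rational at its nodes. Each is Lipschitz, and their positive multiples are dense in $L^{2}$ of every probability measure on $\R^{2}$. The dictionary is also closed under reflection of the first argument.

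\begin{algorithm2e}[t]
\DontPrintSemicolon
\caption{Projected Gradient Pursuit with Held-Out Refitting\label{alg:Main}}
\SetKwInOut{Input}{input}
\Input{the data, the projection $\mathrm{P}$, an integer $K\geq2$}
Set aside $K$ batches of $\lfloor n/K^{2}\rfloor$ observations. Let $\Eh_{j}$ be the average over batch $j$, and $\Eh$ the average over the remaining $n'$ observations.\;
$\st{T}^{(0)}\longleftarrow\emptyset$, $\tht^{(0)}\longleftarrow\vc{0}$\;
\For{$i=0,\ldots,K-1$}{
\nl $\vc{g}_{l}\longleftarrow\Eh\left[\phi_{l}(\ip{\vc{x}}{\tht^{(i)}},y)\,\vc{x}\right]$ for $l\in[K]$\;
\nl\label{lin:Select} $\st{T}^{(i+1)}\longleftarrow\st{T}^{(i)}\cup\bigcup_{l\in[K]}\supp\left(\mathrm{P}\left[\vc{g}_{l}|_{[p]\setminus\st{T}^{(i)}}\right]\right)$\;
\nl $\vc{b}_{l}\longleftarrow\Eh_{i+1}\left[\phi_{l}(0,y)\,\vc{x}|_{\st{T}^{(i+1)}}\right]$ for $l\in[K]$\;
\nl $\tht^{(i+1)}\longleftarrow$ the longest $\vc{b}_{l}$, scaled to unit norm if it is non-zero\;
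}
\Return{$\widehat{\tht}=\mathrm{P}[\tht^{(K)}]$}
\end{algorithm2e}

\begin{rem}
The vector $-\vc{g}_{l}$ in Algorithm \ref{alg:Main} is the gradient of the empirical loss whose derivative in the linear predictor is $-\phi_{l}$. Supports are accumulated as in structured matching pursuit \cite{huang}, and the refitting step is the linear estimator of \cite{pvy}. Refitting on held-out data is what preserves the constant. It gives the falsely selected coordinates negligible weight, so every iterate is close to a normalized restriction of $\pm\ts$. There are only $2^{k}=e^{o(n)}$ such restrictions, and hence the main sample can be reused at no cost.
\end{rem}

\section{\label{sec:Main}Theoretical Analysis}

\subsection{Two Information Profiles}

Suppose that part of the linear predictor has been learned, and that the rest has variance $a$. The following functions measure what one response says about the rest.

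\begin{defn}
\label{def:Profiles}For $a\in(0,1]$ let $z$ and $\xi$ be independent standard normal variables, let $t=\sqrt{1-a}\,z+\sqrt{a}\,\xi$, and draw $y\sim W(\cdot\mid t)$. Define
\[
J(a)=\E\left[\left(\E[\xi\mid z,y]\right)^{2}\right]\qquad\text{and}\qquad I(a)=\mathsf{I}(\xi;y\mid z).
\]
With $\sup\emptyset=0$, set
\[
\ap(\delta)=\sup\{a\in(0,1]:\delta J(a)\leq2\},\qquad\ai(\delta)=\sup\{a\in(0,1]:\delta I(a)\leq1\}.
\]
The channel has \emph{finite information} if $I(1)=\mathsf{I}(t;y)<\infty$.
\end{defn}

All values of $a$ can be coupled by fixing $(t,y)$, drawing an independent standard normal $\zeta$, and setting
\begin{equation}
z=\sqrt{1-a}\,t+\sqrt{a}\,\zeta,\qquad\xi=\sqrt{a}\,t-\sqrt{1-a}\,\zeta.\label{eq:Coupling}
\end{equation}
For bounded continuous $\phi$, this shows that $\E[\phi(z,y)\xi]$ and $\E[\phi(z,y)^{2}]$ are continuous in $a$. In particular, $J(a)=\sup_{\phi}\E[2\phi\xi-\phi^{2}]$ is lower semicontinuous.

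\subsection{Accuracy Guarantee}

The first theorem requires nothing of the channel.

\begin{thm}
\label{thm:Upper}Let $K\to\infty$ with $K^{8}k/n\to0$. For every channel, and every sequence of models and parameters that obeys \eqref{eq:Regime}, the output of Algorithm \ref{alg:Main} belongs to the model and satisfies
\[
\err(\widehat{\tht})\leq\ap(\delta)+o_{P}(1).
\]
\end{thm}

The algorithm computes $K^{2}$ gradients and $K^{2}+1$ projections, and $K$ may grow arbitrarily slowly. It is given neither $W$ nor $\delta$.

\subsection{A Matching Lower Bound}

The hard instances are typical models. By a \emph{random model} we mean one generated by $M=\lfloor e^{L}\rfloor$ independent, uniformly distributed $k$-element subsets of $[p]$. The next theorem is our main result.

\begin{thm}
\label{thm:Lower}Let the channel have finite information, and let $a\in(0,1]$ satisfy $\delta J(a)<2$. Suppose that $L=n/\delta$ and
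\begin{equation}
k+\log p=o(n),\qquad n=o\left(k\log(p/k)\right).\label{eq:Hard}
\end{equation}
There are a constant $c=c(W,\delta,a)>0$ and a distribution of $\ts$ in the random model such that every projection algorithm with at most $e^{cn}$ queries has
\[
\err(\widehat{\tht})\geq a-o_{P}(1).
\]
The algorithm may depend on the channel and on the distribution of the instance.
\end{thm}

The second condition in \eqref{eq:Hard} says that the model is much smaller than plain sparsity, which is the usual reason to use a model. The dimension can be polynomial: take $p=n^{2}$ and $k=\lceil n/\sqrt{\log n}\rceil$.

\begin{cor}
\label{cor:Exact}Let the channel have finite information, and let $\delta$ be a continuity point of the non-increasing function $\ap$. The smallest asymptotic error that projection algorithms with $e^{o(n)}$ queries can guarantee under \eqref{eq:Regime} is exactly $\ap(\delta)$.
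\end{cor}

\begin{proof}
Theorem \ref{thm:Upper} attains this value. If $\delta'>\delta$, then $\delta'J(a)\leq2$ implies $\delta J(a)<2$. By Theorem \ref{thm:Lower} and averaging over the instance, no algorithm guarantees an error below $\ap(\delta')$. Now let $\delta'\downarrow\delta$.
\end{proof}

\begin{rem}
The reason for Theorem \ref{thm:Lower} is that a projection scores a support by adding up the scores of its coordinates. To outscore $e^{L}$ competitors, the true support must have a small piece, say a fraction $\beta$ of it, that stands out by $\beta L$ nats on its own. The data may determine the true support among the $e^{L}$ candidates, but without the list of candidates they carry only about $\beta nJ(a)/2$ nats about such a piece. Hiding a random set from an oracle is a standard device in query complexity \cite{svitkina}. The estimate for a piece is a soft-covering argument in the spirit of \cite{han}.
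\end{rem}

If $\E[t\mid y]=0$, then $J(1)=0$ and no sampling ratio is enough. This happens for every even channel, including noisy phase retrieval, although in phase retrieval a sample size nearly linear in $k+L$ suffices statistically \cite{eldar}. The same argument then yields a trade-off between observations and projections.

\begin{thm}
\label{thm:Even}Let the channel have finite information and $J(1)=0$. Let $L\to\infty$ and $L\leq n=o(L^{2}/\log L)$. There are $k\leq L$, a dimension with $\log p=O((n/L)\log L)$, and a distribution of $\ts$ in the random model such that every projection algorithm with
\[
Q\leq\exp\left(L^{2}/(100n)\right)
\]
queries has $\err(\widehat{\tht})=1-o_{P}(1)$.
\end{thm}

Thus an algorithm whose number of projections is polynomial in $n$ needs at least order $L^{2}/\log L$ observations. Quadratic sample sizes are familiar from algorithms for structured phase retrieval \cite{jagatap} and from conditional hardness results \cite{brennan}. The dimension in Theorem \ref{thm:Even} can be large. The query bound exceeds every power of $p$ when $n=o(L^{3/2}/\sqrt{\log L})$.

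\subsection{Comparison with Exhaustive Search}

An estimator that may inspect the whole family $\st{C}_{k}$ is governed by $I$ instead of $J/2$. Conditions of this type are known for plain sparsity \cite{scarlett}.

\begin{thm}
\label{thm:Info}Let the channel have finite information, and consider estimators that are given $\st{C}_{k}$.
\begin{enumerate}
\item[(i)] If $J(1)>0$, one such estimator has $\err(\widehat{\tht})\leq\ai(\delta)+o_{P}(1)$ for all models and parameters that obey \eqref{eq:Regime}.
\item[(ii)] If $\delta I(a)<1$ and \eqref{eq:Hard} holds, there is a distribution of $\ts$ in the random model for which every such estimator has $\err(\widehat{\tht})\geq a-o_{P}(1)$.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:Gap}For every channel of finite information, $\ai(\delta)<\ap(\delta)$ unless both equal $0$ or both equal $1$.
\end{cor}

\begin{proof}
The normal law maximizes entropy for a given variance, and $\E\var(\xi\mid z,y)=1-J(a)$. With Jensen's inequality this gives
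\[
I(a)\geq-\tfrac{1}{2}\log(1-J(a))\geq J(a)/2,
\]
so $\ai\leq\ap$. By \eqref{eq:Coupling},
\[
I(a)=\mathsf{I}(t;y)-\mathsf{I}(z;y)=\mathsf{I}(t;y)-\mathsf{I}(z;t)+\mathsf{I}(z;t\mid y).
\]
Hence $I$ is non-decreasing by data processing. It is also continuous, because the last two terms are Gaussian-channel informations, whose derivatives in the signal-to-noise ratio lie in $[0,1/2]$ \cite{gsv}.

Suppose that $0<\ap<1$. For $a>\ap$ we have $J(a)>2/\delta$, and so $I(a)\geq-\frac{1}{2}\log(1-2/\delta)>1/\delta$. By continuity, $\delta I(a)>1$ for some $a<\ap$, which gives $\ai<\ap$. The cases $\ap\in\{0,1\}$ are immediate.
\end{proof}

\section{\label{sec:Example}Application in Generalized Linear Models}

Consider a canonical GLM with parameter $r\ts$, where $r>0$. Given $t=\ip{\vc{x}}{\ts}$, the response has density $\exp(rty-\psi(rt))$ with respect to a base measure that is not concentrated at one point. We assume that $\psi$ is finite on $\R$ and that the average curvature
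\[
\Lambda=r^{2}\,\E[\psi''(rt)]
\]
is finite. Linear, logistic, and Poisson regression meet these assumptions for every $r$.

\subsection{Verifying the Conditions for GLMs}

The mutual information $\mathsf{I}(t;y)$ is at most the mean Kullback--Leibler divergence of $W(\cdot\mid t)$ from $W(\cdot\mid0)$. Bounding the divergence by its symmetrized version and integrating by parts gives
\[
I(1)\leq\E\left[rt\left(\psi'(rt)-\psi'(0)\right)\right]=\Lambda<\infty.
\]
For a suitable $y_{0}$, the probability that $y>y_{0}$ is strictly increasing in $t$. Hence $\E[\xi\mathbf{1}\{y>y_{0}\}]>0$, and $J(a)>0$ for all $a$. Theorems \ref{thm:Upper}, \ref{thm:Lower}, and \ref{thm:Info} and both corollaries therefore apply.

\subsection{Estimation Error for GLMs}

Let $s=r(y-\psi'(rt))$, so that $\E[s^{2}]=\Lambda$. Gaussian integration by parts gives $\E[\xi\mid z,y]=\sqrt{a}\,\E[s\mid z,y]$. As $a\to0$ we have $z\to t$ in \eqref{eq:Coupling}. Approximating $s$ by bounded continuous functions of $(t,y)$ then shows that $\E[s\mid z,y]\to s$ in $L^{2}$. Thus $J(a)/a\to\Lambda$. Since $J$ is positive and lower semicontinuous, it is bounded away from zero on each interval $[a_{0},1]$. It follows that
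\[
\ap(\delta)=(1+o(1))\frac{2L}{n\,r^{2}\,\E[\psi''(rt)]}\qquad\text{as }\delta=n/L\to\infty.
\]
For Gaussian covariates this answers the question in \cite{bbr}. The error can be made to vanish, no condition number is involved, and the relevant curvature is the average of $\psi''$ rather than its minimum.

At a finite sampling ratio, however, part of the error is due to the use of projections. In linear regression with unit noise variance, $J(a)=r^{2}a/(1+r^{2}a)$ and $I(a)=\frac{1}{2}\log(1+r^{2}a)$. The squared distances from $r\ts$ to the estimated line are therefore
\[
r^{2}\ap=\min\left\{r^{2},\frac{2L}{n-2L}\right\}\qquad\text{and}\qquad r^{2}\ai=\min\left\{r^{2},e^{2L/n}-1\right\},
\]
where $\ap=1$ if $n\leq2L$. With $L=k\log(p/k)$, the ratio $2L/(n-2L)$ is the noise sensitivity of the Lasso in the very sparse limit \cite{dmm}. That performance is thus available for every combinatorial model, and no subexponential number of projections improves on it in general. Projections need more than $2L$ observations however strong the signal is, whereas exhaustive search needs only $2L/\log(1+r^{2})$.

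In general, lower semicontinuity shows that $\ap<1$ exactly when $n>2L/J(1)$. In logistic regression,
\[
J(1)=\left(\E[t\tanh(rt/2)]\right)^{2},
\]
so the threshold decreases as the norm $r$ grows. Its limit is that of the one-bit channel $y=\operatorname{sign}(t)$, for which $J(1)=2/\pi$ and $I(1)=\log2$. One-bit estimation from projections thus becomes possible at $n=\pi L$, while exhaustive search starts to succeed at $n=L/\log2$.

\section{\label{sec:Discussion}Conclusion}

We determined the smallest error that can be guaranteed when a combinatorial sparsity model is accessed through projections. A slowly growing number of projections attains it without knowledge of the channel, and exponentially many are needed to do better. For GLMs this error is strictly larger than that of exhaustive search whenever the latter is non-trivial.

The results are asymptotic, and they concern a fixed channel and isotropic Gaussian covariates. The lower bounds apply to algorithms that treat the model as an oracle. They do not exclude better algorithms for one explicit model, such as plain sparsity. The exact limit when $k$ is proportional to $n$ remains open.

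\appendix[Proofs]

We begin with the upper bound. For $\st{U}\subseteq\supp(\ts)$ write
\[
\ts=\sqrt{1-a_{\st{U}}}\,\vc{u}_{\st{U}}+\sqrt{a_{\st{U}}}\,\vc{w}_{\st{U}},
\]
where $\vc{u}_{\st{U}}$ and $\vc{w}_{\st{U}}$ are the normalized restrictions of $\ts$ to $\st{U}$ and to its complement. A zero restriction is left as $\vc{0}$. When $a_{\st{U}}>0$, the variables $z=\ip{\vc{x}}{\vc{u}_{\st{U}}}$, $\xi=\ip{\vc{x}}{\vc{w}_{\st{U}}}$, and $y$ have the law in Definition \ref{def:Profiles} with $a=a_{\st{U}}$, except that $z=0$ if $\st{U}=\emptyset$. For $\st{U}=\st{T}^{(i)}\cap\supp(\ts)$ we write $a^{(i)}$, $\vc{u}^{(i)}$, and $\vc{w}^{(i)}$. Note that $a^{(i)}$ is non-increasing in $i$ and that $n'/n\to1$.

\begin{lem}
\label{lem:Scores}Suppose that $\delta J(a)>2$ on $[a_{0},1]$. There are $c>0$ and a finite part of the dictionary that contains, for every $a\in[a_{0},1]$, a function $\phi$ with
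\begin{equation}
\E[\phi(z,y)\xi]\geq\sqrt{2\,\E[\phi(z,y)^{2}]/\delta}+2c.\label{eq:Score}
\end{equation}
For $a=1$ it also contains such a function with $z$ replaced by $0$.
\end{lem}

\begin{proof}
For $\phi=\E[\xi\mid z,y]$ the left side is $J(a)$, which exceeds $\sqrt{2J(a)/\delta}$. This strict inequality is preserved by positive scaling and by close approximation in $L^{2}$, so some member of the dictionary satisfies it. By \eqref{eq:Coupling}, that member satisfies it with a positive margin in a neighborhood of $a$. Compactness gives the first claim. For the second, approximate $\E[t\mid y]$ by multiples of the functions $\phi_{l}(0,\cdot)$.
\end{proof}

\begin{lem}
\label{lem:Refit}Assume \eqref{eq:Regime}, $J(1)>0$, $K\to\infty$, and $K^{8}k/n\to0$. Fix $c>0$. With high probability:
\begin{enumerate}
\item[(i)] $\Eh\ip{\vc{x}}{\vc{v}}^{2}\leq C\norm{\vc{v}}^{2}$ whenever $\supp(\vc{v})\in\st{M}(\st{C}_{k})$, where $C$ depends only on $\delta$;
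\item[(ii)] uniformly over $i\in[K]$ with $a^{(i)}\leq1-c^{2}$, one of the vectors $\vc{d}=\tht^{(i)}\pm\vc{u}^{(i)}$ has $\norm{\vc{d}}=o(1)$ and $\Eh\ip{\vc{x}}{\vc{d}}^{2}=o(1)$.
\end{enumerate}
This remains true if line \ref{lin:Select} is replaced by any rule that adds at most $K$ members of $\st{M}(\st{C}_{k})$ and does not look at the batches not yet used.
\end{lem}

\begin{proof}
An $n'\times k$ standard Gaussian matrix has norm above $\sqrt{n'}+\sqrt{k}+\sqrt{2L+2n}$ with probability at most $e^{-L-n}$. A union bound over $\st{C}_{k}$ proves (i).

The set $\st{T}^{(i)}$ has at most $K^{2}k$ elements and is independent of batch $i$. Given this set, the vector $\vc{b}_{l}$ computed from that batch has mean $\E[\phi_{l}(0,y)t]\,\ts|_{\st{T}^{(i)}}$. Its mean squared deviation is at most $K^{2}k/\lfloor n/K^{2}\rfloor$. The sum of the squared deviations over all $i$ and $l$ therefore has expectation $O(K^{6}k/n)=o(K^{-2})$. By Markov's inequality, all deviations are $o(1/K)$ with high probability.

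Since $J(1)>0$, some fixed $l$ has $\E[\phi_{l}(0,y)t]\neq0$. When $a^{(i)}\leq1-c^{2}$, the longest $\vc{b}_{l}$ thus has norm bounded away from zero, and it is within $o(1/K)$ of a multiple of $\vc{u}^{(i)}$. Hence $\norm{\vc{d}}=o(1/K)$. Finally, $\vc{d}$ is a sum of at most $K^{2}$ vectors of the model with disjoint supports. By (i), $\Eh\ip{\vc{x}}{\vc{d}}^{2}\leq CK^{2}\norm{\vc{d}}^{2}=o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:Upper}}]
We may assume that $\ap<1$. Fix $a_{0}\in(\ap,1)$, and take $c$ and the finite set of scores from Lemma \ref{lem:Scores}. For large $n$, these scores and their reflections are among $\phi_{1},\ldots,\phi_{K}$.

For each $\st{U}\subseteq\supp(\ts)$ with $a_{\st{U}}\geq a_{0}$, choose a score $\phi$ that satisfies \eqref{eq:Score}. Put $\mu=\E[\phi\xi]\in(0,1]$ and $\vc{g}_{\st{U}}=\Eh[\phi(z,y)\vc{x}]$. The component of $\vc{x}$ orthogonal to $\vc{u}_{\st{U}}$ and $\vc{w}_{\st{U}}$ is independent of $(z,\xi,y)$. Therefore
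\[
\vc{g}_{\st{U}}=\Eh[\phi z]\,\vc{u}_{\st{U}}+\Eh[\phi\xi]\,\vc{w}_{\st{U}}+\vc{e}_{\st{U}},
\]
where $\vc{e}_{\st{U}}$ is orthogonal to $\vc{w}_{\st{U}}$ and, given the sample values of $(z,\xi,y)$, is a centered Gaussian vector with covariance at most $(\Eh[\phi^{2}]/n')\mathbf{I}_{p}$. By Gaussian concentration and a union bound,
\[
\max_{\st{S}\in\st{C}_{k}}\norm{\vc{e}_{\st{U}}|_{\st{S}}}\leq\sqrt{\Eh[\phi^{2}]/n'}\left(\sqrt{k}+\sqrt{2L+2\sqrt{nk}}\right)
\]
except with probability $e^{-\sqrt{nk}}$. There are at most $2^{k}$ sets $\st{U}$, and the variables $\phi\xi$ and $\phi^{2}$ are uniformly sub-Gaussian. Since $k=o(n)$, with high probability and uniformly in $\st{U}$,
\begin{equation}
\Eh[\phi\xi]=\mu+o(1),\qquad\max_{\st{S}\in\st{C}_{k}}\norm{\vc{e}_{\st{U}}|_{\st{S}}}\leq\sqrt{2\,\E[\phi^{2}]/\delta}+o(1)\leq\mu-2c+o(1).\label{eq:Noise}
\end{equation}
We work on this event and that of Lemma \ref{lem:Refit}.

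We claim that $a^{(i)}\geq a_{0}$ implies $a^{(i+1)}\leq(1-c^{2})a^{(i)}$. Let $\st{U}=\st{T}^{(i)}\cap\supp(\ts)$. If $i=0$, then $\vc{g}_{\st{U}}$ is one of the vectors $\vc{g}_{l}$. If $i\geq1$, the case $i=0$ gives $a^{(i)}\leq1-c^{2}$, so Lemma \ref{lem:Refit}(ii) applies. Let $\phi_{l}$ be $\phi$ or its reflection, according to the sign in that lemma. For any unit vector $\vc{v}$ of the model, the Lipschitz property gives
\[
|\ip{\vc{g}_{l}-\vc{g}_{\st{U}}}{\vc{v}}|\leq\operatorname{Lip}(\phi)\left(\Eh\ip{\vc{x}}{\vc{d}}^{2}\right)^{1/2}\left(\Eh\ip{\vc{x}}{\vc{v}}^{2}\right)^{1/2}=o(1).
\]
Let $\widehat{\st{S}}$ be the support selected from $\vc{g}_{l}$ in line \ref{lin:Select}. The vector $\vc{w}^{(i)}$ belongs to the model and vanishes on $\st{T}^{(i)}$, while $\vc{u}^{(i)}$ vanishes on $\widehat{\st{S}}$. Optimality of the projection and \eqref{eq:Noise} yield
\[
\mu-o(1)\leq\ip{\vc{g}_{l}}{\vc{w}^{(i)}}\leq\norm{\vc{g}_{l}|_{\widehat{\st{S}}}}\leq\mu\norm{\vc{w}^{(i)}|_{\widehat{\st{S}}}}+\mu-2c+o(1).
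\]
Thus $\Vert\vc{w}^{(i)}|_{\widehat{\st{S}}}\Vert\geq c$ for large $n$, which proves the claim.

Since $K\to\infty$, it follows that $a^{(K)}<a_{0}$. The vector $\vc{u}^{(K)}$ belongs to the model, so the final projection at most doubles the distance to $\pm\vc{u}^{(K)}$. Hence $\err(\widehat{\tht})=a^{(K)}+o(1)\leq a_{0}+o(1)$. As $a_{0}>\ap$ was arbitrary, the theorem follows.
\end{proof}

\medskip
\noindent\emph{The planted instance.}
All three lower bounds use the following construction. Let $G\geq2$, let $k'\leq k$ be a positive multiple of $G$, and put $B=\lfloor p/k\rfloor$. Choose uniformly at random a set $\st{F}\subset[p]$ of size $k-k'$ and $k'$ \emph{sections} of size $B$, all pairwise disjoint. A \emph{transversal} $\sigma$ selects one coordinate from each section. Let $\st{S}(\sigma)$ be the union of $\st{F}$ and these coordinates. Let $\vc{w}(\sigma)$ be the normalized indicator vector of the selected coordinates, let $\vc{u}$ be that of $\st{F}$, and set
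\[
\tht(\sigma)=\sqrt{1-a}\,\vc{u}+\sqrt{a}\,\vc{w}(\sigma).
\]
We allow $\st{F}=\emptyset$, with $\vc{u}=\vc{0}$, only when $a=1$.

Draw a uniform transversal $\sigma^{\star}$ and let $\ts=\tht(\sigma^{\star})$. The family $\st{C}_{k}$ consists of $\st{S}(\sigma^{\star})$ and $M-1$ independent uniform $k$-element sets, called \emph{decoys}. By symmetry this is a random model. We reveal $\st{F}$ and the sections to the algorithm. In every application,
\begin{equation}
k'\leq n\qquad\text{and}\qquad n=o(k'\log B),\label{eq:Wide}
\end{equation}
which we assume from now on. In particular $B\to\infty$.

Divide the sections into $G$ equal groups. Write $\beta=1/G$, and let $\sigma_{g}$ be the part of $\sigma$ in group $g$. For one observation put $z=\ip{\vc{x}}{\vc{u}}$ and
\[
\xi=\ip{\vc{x}}{\vc{w}(\sigma^{\star})}=\sqrt{\beta}\,\xi_{g}+\sqrt{1-\beta}\,\xi_{g}'.
\]
Here $\xi_{g}$ and $\xi_{g}'$ are the normalized sums of the entries of $\vc{x}$ that $\sigma^{\star}$ selects inside and outside group $g$.

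Finite information implies that $W(\cdot\mid t)$ has a density with respect to the law of $y$ for almost every $t$. We write $f$ for this density and for the conditional densities derived from it. With products taken over the $n$ observations, define
\[
\mathsf{L}(\sigma)=\prod f(y\mid t=\ip{\vc{x}}{\tht(\sigma)}),\qquad\mathsf{L}_{g}=\prod f(y\mid z,\xi_{g}),\qquad\mathsf{L}_{0}=\prod f(y\mid z).
\]
Let $A=\mathsf{L}(\sigma^{\star})/\mathsf{L}_{0}$ and $A_{g}=\mathsf{L}_{g}/\mathsf{L}_{0}$. The law of large numbers gives $n^{-1}\log A\to I(a)$ in probability. Let $\mathbb{P}_{0}$ be the law under which each response is drawn from $f(\cdot\mid z)$ instead. Then for any events $\st{E}$ and any fixed $\epsilon>0$,
\begin{equation}
\mathbb{P}(\st{E})\leq e^{n(I(a)+\epsilon)}\,\mathbb{P}_{0}(\st{E})+o(1).\label{eq:Change}
\end{equation}
Finally, let $D_{g}$ be the density of the posterior law of $\sigma_{g}^{\star}$, given the data, $\st{F}$, and the sections, with respect to the uniform law.

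\begin{lem}
\label{lem:Mehler}Let $v$ be standard normal. Suppose that its conditional law given an observation $\omega$ has density $\ell_{\omega}$ with respect to the standard normal law. Let $\tilde{v}=qv+\sqrt{1-q^{2}}\,\zeta$, where $0\leq q<1$ and $\zeta$ is standard normal and independent of $(v,\omega)$. Then
\[
\E[\ell_{\omega}(\tilde{v})]\leq1+q\,\E\left[(\E[v\mid\omega])^{2}\right]+\frac{q^{2}}{1-q}\leq\frac{1}{1-q}.
\]
\end{lem}

\begin{proof}
Given $v$, the density of $\tilde{v}$ with respect to the standard normal law is Mehler's kernel $\sum_{j}q^{j}H_{j}(v)H_{j}(\cdot)$, where the $H_{j}$ are the orthonormal Hermite polynomials. Let $v'$ be a conditionally independent copy of $v$ given $\omega$. Then
\[
\E[\ell_{\omega}(\tilde{v})]=\E\sum_{j\geq0}q^{j}H_{j}(v)H_{j}(v')=\sum_{j\geq0}q^{j}\,\E\left[(\E[H_{j}(v)\mid\omega])^{2}\right].
\]
Both $v$ and $v'$ are standard normal, so $\E|H_{j}(v)H_{j}(v')|\leq1$. This justifies the exchange of sum and expectation, and it bounds each coefficient by one.
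\end{proof}

The same coefficients are used in \cite{damian}. The next lemma says that, for inference about one group, the other groups are little more useful than fresh Gaussian noise.

\begin{lem}
\label{lem:Marginal}With high probability, for all $g\in[G]$,
\[
D_{g}(\sigma_{g}^{\star})\leq n^{3}A_{g}\exp\left(k'e^{4n/k'}/B\right)+n.
\]
\end{lem}

\begin{proof}
Let $Z$ be the average of $\mathsf{L}(\sigma)$ over all transversals, and let $Z_{g}$ be its average over those with $\sigma_{g}=\sigma_{g}^{\star}$. Then $D_{g}(\sigma_{g}^{\star})=Z_{g}/Z$. Since $Z$ is the conditional density of the responses given the covariates, $\E[\mathsf{L}_{0}/Z]\leq1$.

There are $k''=(1-\beta)k'\geq k'/2$ sections outside group $g$. Let $q(\sigma)$ be the fraction of them in which $\sigma$ agrees with $\sigma^{\star}$. Write
\[
Z_{g}=\mathsf{L}_{g}R_{g}+\mathsf{L}(\sigma^{\star})R_{g}',
\]
where the first part collects the terms with $q(\sigma)\leq1/2$ and the second part collects the others.

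Consider a term of the first part. The normalized sum of the entries that $\sigma$ selects outside group $g$ equals $q\xi_{g}'+\sqrt{1-q^{2}}\,\zeta$, where $q=q(\sigma)$ and $\zeta$ is independent of $(z,\xi_{g},\xi_{g}',y)$. Apply Lemma \ref{lem:Mehler} to each observation, with $v=\xi_{g}'$ and $\omega=(z,\xi_{g},y)$. This gives
\[
\E[\mathsf{L}(\sigma)/\mathsf{L}_{g}\mid\sigma^{\star}]\leq(1-q)^{-n}\leq e^{2qn}.
\]
For uniform $\sigma$, the number $k''q(\sigma)$ is binomial with parameters $k''$ and $1/B$. Hence
\[
\E[R_{g}]\leq\left(1+e^{2n/k''}/B\right)^{k''}\leq\exp\left(k'e^{4n/k'}/B\right).
\]
For the second part, $\E[\mathsf{L}(\sigma)/\mathsf{L}(\sigma^{\star})\mid\sigma^{\star}]\leq1$ for every $\sigma$. Once $B\geq4$, this gives
\[
\E[R_{g}']\leq2^{k''}B^{-k''/2}\leq(4/B)^{k'/4}.
\]

Now use Markov's inequality and $G\leq n$. With high probability, $\mathsf{L}_{0}/Z\leq n$, and every $R_{g}$ and $R_{g}'$ is at most $n^{2}$ times the bound on its mean. With high probability also $A\leq e^{n(I(a)+1)}$, and then $AR_{g}'\leq1$ by \eqref{eq:Wide}. The lemma follows from $D_{g}(\sigma_{g}^{\star})=(\mathsf{L}_{0}/Z)(A_{g}R_{g}+AR_{g}')$.
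\end{proof}

Define $L'$ by
\[
e^{L'}=\frac{(M-1)B^{k'}}{p\binom{p}{k}}.
\]
Since $\binom{p}{k}\leq(2eB)^{k}$, for large $n$ we have
\begin{equation}
L'\geq L-2k-(|\st{F}|+2)\log p.\label{eq:Lprime}
\end{equation}

\begin{lem}
\label{lem:Reduction}Fix $\epsilon\in(0,1)$. Suppose that $\max_{g}D_{g}(\sigma_{g}^{\star})\leq e^{\Delta}$ with high probability, where $\Delta$ is deterministic, and that
\begin{equation}
QG\exp\left(\Delta+\frac{k'\log(1/\epsilon)-(1-\epsilon)L'}{G}\right)\to0.\label{eq:Budget}
\end{equation}
Then every projection algorithm with $Q$ queries has $\err(\widehat{\tht})\geq a-o_{P}(1)$.
\end{lem}

\begin{proof}
\emph{Step 1: large boxes contain decoys.}
A box is a set of transversals obtained by restricting each section to a subset. There are at most $2^{p}$ boxes. If a box contains at least a fraction $e^{-L'}$ of all transversals, then each decoy equals $\st{S}(\sigma)$ for some $\sigma$ in the box with probability at least $p/(M-1)$. All decoys miss the box with probability at most $e^{-p}$. Hence, with probability at least $1-(2/e)^{p}$, every such box contains a decoy. We work on this event.

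\emph{Step 2: a successful query singles out one group.}
Consider the simulated run in which the queries are answered from the decoys alone. Its queries and output are functions of the data, $\st{F}$, the sections, the decoys, and the random seed. Call this information $\st{V}$. The decoys and the seed are independent of everything else, so $\sigma_{g}^{\star}$ still has density $D_{g}$ given $\st{V}$. The real and simulated runs agree until some query $\vc{v}$ of the simulated run receives a different answer from $\st{C}_{k}$.

Rank the coordinates of each section by decreasing $|v_{j}|$, breaking ties by increasing index. Let $\rho_{i}(\sigma)\in[B]$ be the rank of the coordinate that $\sigma$ selects in section $i$. Consider the box
\[
\{\sigma:\rho_{i}(\sigma)\leq\rho_{i}(\sigma^{\star})\text{ for all }i\}.
\]
Every $\sigma\neq\sigma^{\star}$ in this box has $\Vert\vc{v}|_{\st{S}(\sigma)}\Vert\geq\Vert\vc{v}|_{\st{S}(\sigma^{\star})}\Vert$. In case of equality, $\st{S}(\sigma)$ is lexicographically earlier. So the two answers can differ only if the box contains no decoy. By Step 1 this forces $\prod_{i}(\rho_{i}(\sigma^{\star})/B)<e^{-L'}$. For some group $g$, the piece $\sigma_{g}^{\star}$ then belongs to
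\[
\st{H}_{g}=\Big\{\sigma_{g}:\prod_{i\text{ in group }g}\frac{\rho_{i}(\sigma)}{B}<e^{-L'/G}\Big\}.
\]

\emph{Step 3: no query succeeds.}
Under the uniform law the ranks are independent, and
\[
\E\left[(B/\rho_{i})^{1-\epsilon}\right]\leq\int_{0}^{1}x^{\epsilon-1}\,dx=1/\epsilon.
\]
By Markov's inequality, $\st{H}_{g}$ has uniform measure at most $\epsilon^{-k'/G}e^{-(1-\epsilon)L'/G}$. This set is determined by $\st{V}$. Consequently,
\[
\mathbb{P}\left(\sigma_{g}^{\star}\in\st{H}_{g},\ D_{g}(\sigma_{g}^{\star})\leq e^{\Delta}\mid\st{V}\right)\leq e^{\Delta}\epsilon^{-k'/G}e^{-(1-\epsilon)L'/G}.
\]
Sum over the groups and the queries. By \eqref{eq:Budget}, the two runs coincide with high probability.

\emph{Step 4: the simulated run does not find $\vc{w}(\sigma^{\star})$.}
Fix $\eta>0$ and a unit vector $\vc{v}$. Call a coordinate heavy if $|v_{j}|>\eta/(2\sqrt{k'})$. There are at most $4k'/\eta^{2}$ heavy coordinates. If $\sigma$ selects $h$ of them, then $|\ip{\vc{v}}{\vc{w}(\sigma)}|\leq\eta/2+\sqrt{h/k'}$. For uniform $\sigma$, the number $h$ is a sum of independent indicators with mean at most $4k'/(\eta^{2}B)$. For large $B$, Chernoff's bound shows that $|\ip{\vc{v}}{\vc{w}(\sigma)}|\geq\eta$ has probability at most
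\[
\left(\frac{16e}{\eta^{4}B}\right)^{\eta^{2}k'/4}.
\]
By \eqref{eq:Wide}, this is eventually smaller than $e^{-Cn}$ for every constant $C$. Under $\mathbb{P}_{0}$, the transversal $\sigma^{\star}$ is independent of $\st{V}$. Thus \eqref{eq:Change} shows that the normalized output $\vc{v}$ of the simulated run has $\ip{\vc{v}}{\vc{w}(\sigma^{\star})}=o_{P}(1)$. Therefore $|\ip{\vc{v}}{\ts}|\leq\sqrt{1-a}+o_{P}(1)$, which is the assertion. A zero output has error one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:Lower}}]
Let $I_{G}=\mathsf{I}(\xi_{g};y\mid z)$, which depends only on $W$, $a$, and $G$. We can write $\xi_{g}=\sqrt{\beta}\,\xi+\sqrt{1-\beta}\,\zeta$ with $\zeta$ independent of $(z,\xi,y)$. The chain rule gives
\[
I_{G}=\mathsf{I}(\xi_{g};\xi)-\mathsf{I}(\xi_{g};\xi\mid z,y)=-\tfrac{1}{2}\log(1-\beta)-\mathsf{I}(\xi_{g};\xi\mid z,y).
\]
For any variable $X$ of finite variance and an independent standard normal $\zeta$, we have $\mathsf{I}(X;\sqrt{\lambda}X+\zeta)=\frac{\lambda}{2}\var(X)+o(\lambda)$ as $\lambda\to0$ \cite[Lemma 1]{gsv}. Apply this to the conditional law of $\xi$ given $(z,y)$, with $\lambda=\beta/(1-\beta)$. Fatou's lemma yields
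\[
\limsup_{G\to\infty}G\,I_{G}\leq\tfrac{1}{2}\left(1-\E\var(\xi\mid z,y)\right)=J(a)/2.
\]

Choose $\epsilon>0$ with $J(a)/2+3\epsilon<(1-\epsilon)/\delta$. Then fix $G\geq2$ with $G\,I_{G}\leq J(a)/2+\epsilon$, and take $k'=G\lfloor(k-1)/G\rfloor$. Condition \eqref{eq:Hard} implies $k\to\infty$ and \eqref{eq:Wide}. Since $1\leq|\st{F}|\leq G$, \eqref{eq:Lprime} gives $L'\geq n/\delta-o(n)$.

By the law of large numbers, $n^{-1}\log A_{g}\to I_{G}$ in probability for each $g$. By \eqref{eq:Wide}, $k'e^{4n/k'}/B=o(n)$. Lemma \ref{lem:Marginal} therefore permits $\Delta=n(J(a)/2+2\epsilon)/G$. The exponent in \eqref{eq:Budget} is then at most $-\epsilon n/G+o(n)$. Lemma \ref{lem:Reduction} proves the theorem with $c=\epsilon/(2G)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:Even}}]
Take $a=1$, $\st{F}=\emptyset$, and
\[
G=\lceil16n/L\rceil,\qquad k=k'=G\lfloor L/(40G)\rfloor,\qquad B=\lceil L^{n/k}\rceil,\qquad p=kB.
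\]
We have $G\leq17n/L$, so $\log n=o(L/G)$ and $k=(1+o(1))L/40$. Condition \eqref{eq:Wide} holds, and $\log p=O((n/L)\log L)=o(L)$. By \eqref{eq:Lprime}, $L'\geq0.9L$ for large $L$. Since $n/k\geq40$, we also have $ke^{4n/k}/B\to0$.

Let $\ell_{y}$ be the conditional density of $\xi$ given $y$, with respect to the standard normal law. Each factor of $A_{g}$ is the average of $\ell_{y}(\sqrt{\beta}\,\xi_{g}+\sqrt{1-\beta}\,\zeta)$ over an independent standard normal $\zeta$. The argument of $\ell_{y}$ has correlation $\beta$ with $\xi$, and its remaining Gaussian component is independent of $(\xi,y)$. Lemma \ref{lem:Mehler} and $J(1)=0$ give
\[
\E[A_{g}]\leq(1+2\beta^{2})^{n}\leq e^{L/(8G)}.
\]
With high probability, $A_{g}\leq n^{2}e^{L/(8G)}$ for all $g$. Lemma \ref{lem:Marginal} thus permits $\Delta=L/(8G)+6\log n$. For $\epsilon=1/2$ and large $L$, the exponent in \eqref{eq:Budget} is at most $-0.3L/G$. On the other hand, $\log Q\leq0.17L/G$ and $\log G=o(L/G)$. Lemma \ref{lem:Reduction} completes the proof.
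\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:Info}}]
(i) Let $h_{1},h_{2},\ldots$ enumerate the continuous, compactly supported functions on $\R^{3}$ that are multilinear on the cells of some dyadic grid and rational at its nodes. Replace line \ref{lin:Select} by the following rule. For each $l\in[K]$, add the support of a maximizer of
\[
\Eh\,h_{l}(\ip{\vc{x}}{\tht^{(i)}},\ip{\vc{x}}{\vc{v}},y)
\]
over the unit vectors $\vc{v}$ of the model that vanish on $\st{T}^{(i)}$, if there are any.

We may assume that $\ai<1$. Fix $a_{0}\in(\ai,1)$. The quantity $I(a)$ is the divergence between the laws of $(z,\xi,y)$ and $(z,\zeta,y)$, where $\zeta$ is an independent standard normal variable. By the Donsker--Varadhan formula,
\[
I(a)=\sup_{l}\left\{\E\,h_{l}(z,\xi,y)-\log\E\,e^{h_{l}(z,\zeta,y)}\right\}.
\]
Continuity and compactness, as in Lemma \ref{lem:Scores}, give $\epsilon>0$, $c\in(0,1/2)$, and finitely many of these functions with the following property. For each $a\in[a_{0},1]$, one of them satisfies
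\begin{equation}
\E\,h(z,\xi,y)-\log\E\exp h\big(z,q\xi+\sqrt{1-q^{2}}\,\zeta,y\big)\geq1/\delta+3\epsilon\qquad\text{for all }|q|\leq2c.\label{eq:DV}
\end{equation}
The same holds for $a=1$ with $z$ replaced by $0$.

Fix $\st{U}$ with $a_{\st{U}}\geq a_{0}$ and the corresponding $h$, and put $m=\E\,h(z,\xi,y)$. For each $\st{S}\in\st{C}_{k}$ take an $\eta$-net of the unit vectors supported on $\st{S}\setminus\st{U}$, where $\eta\leq c$ is a small constant. Over all $\st{U}$ and $\st{S}$ there are at most $e^{L+O(k)}$ net points. If a net point $\vc{v}$ has $|\ip{\vc{v}}{\vc{w}_{\st{U}}}|\leq2c$, then \eqref{eq:DV} and Chernoff's bound give
\[
\mathbb{P}\left(\Eh\,h(z,\ip{\vc{x}}{\vc{v}},y)\geq m-2\epsilon\right)\leq e^{-n'(1/\delta+\epsilon)}.
\]
With high probability none of these events occurs, and $\Eh\,h(z,\xi,y)=m+o(1)$ uniformly in $\st{U}$.

Consider an iteration with $a^{(i)}\geq a_{0}$, starting with $i=0$. Use $h$ or its reflection, according to the sign in Lemma \ref{lem:Refit}. By that lemma, replacing $\tht^{(i)}$ with $\pm\vc{u}^{(i)}$ changes the objective by $o(1)$, uniformly in $\vc{v}$. Since $\vc{w}^{(i)}$ is feasible, the maximum is at least $m-o(1)$. Replacing the maximizer with a nearest net point costs $O(\eta)$, which is at most $\epsilon$ for small $\eta$. That net point must therefore have correlation above $2c$ in absolute value with $\vc{w}^{(i)}$, and the maximizer has correlation at least $c$. Hence $a^{(i+1)}\leq(1-c^{2})a^{(i)}$. The proof now ends like that of Theorem \ref{thm:Upper}.

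(ii) Use the planted instance with $G=2$ and $k'=2\lfloor(k-1)/2\rfloor$. Give the estimator the list of all $M$ sets, with $\st{S}(\sigma^{\star})$ in a uniformly random position. Let $\st{J}$ be the set of positions whose entries have the form $\st{S}(\sigma)$. Given the list, $\st{F}$, and the sections, the true position is uniform on $\st{J}$. The number $|\st{J}|-1$ is binomial with mean $pe^{L'}$, so $|\st{J}|\geq e^{L-o(n)}$ with high probability.

Fix $\eta>0$. The transversals indexed by $\st{J}$ are independent and uniform. The probability that two of them agree in more than a fraction $\eta^{2}/2$ of the sections is at most $M^{2}2^{k'}B^{-\eta^{2}k'/2}$, which tends to zero by \eqref{eq:Wide}. If no two do, the Gram matrix of any $N$ of the vectors $\vc{w}(\sigma)$ has norm at most $1+N\eta^{2}/2$. A unit vector can then have correlation at least $\eta$ in absolute value with at most $2/\eta^{2}$ of them.

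Under $\mathbb{P}_{0}$ the data are independent of the true position, given the list, $\st{F}$, and the sections. The $\mathbb{P}_{0}$-probability that the two preceding events hold and that the normalized output $\vc{v}$ has $|\ip{\vc{v}}{\vc{w}(\sigma^{\star})}|\geq\eta$ is therefore at most $e^{-L+o(n)}$. Since $I(a)<1/\delta$, \eqref{eq:Change} gives $\ip{\vc{v}}{\vc{w}(\sigma^{\star})}=o_{P}(1)$. Hence $\err(\widehat{\tht})\geq a-o_{P}(1)$.
\end{proof}

\end{document}
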